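# How Smooth May a Domain Discriminator Be? Sharp Target Risk for Contrastive-Adversarial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor fitted on source features is useful on the target only if the two feature laws are close in a suitable sense. The analysis of joint contrastive-adversarial representation learning (JCAR) by Jiao et al. (2026) takes these laws to be equal, whereas adversarial training only makes the advantage of a smooth discriminator small. We determine what a small advantage guarantees. Suppose the label logit is $\beta$-Hölder in $d$ features and no $\gamma$-Hölder discriminator has advantage above $\varepsilon$. For $\beta>1$ and $d\ge2$, the minimax target logistic excess risk with $m$ source labels is of exact order

$$m^{-2\beta/(2\beta+d)}+\varepsilon^{\min\{1,\;2\beta/(\gamma+\beta-1)\}}.$$

Thus the discriminator may have one more derivative than the predictor at no cost, and no more. When $d=1$ or $\beta\le1$, it may have twice as many. We obtain matching bounds for all $\beta,\gamma,d$, for both logistic and misclassification loss, without logarithmic factors. For $\gamma>2$, the second term persists at exact population minimizers of the JCAR objective, so no amount of data removes it.

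## 1 Introduction

Adversarial domain adaptation trains an encoder until a discriminator can hardly tell source features from target features. JCAR (Jiao et al., 2026) combines this objective with contrastive learning, freezes the encoder, and fits a predictor to $m$ source labels. Its excess-risk bound is a pretraining term plus $m^{-\beta/(2\beta+d)}$. The bound is carried to the target by a lemma that assumes identical feature laws.

One consequence is that the bound improves as the discriminator class becomes smoother. A smoother discriminator is easier to estimate, but it also detects less, and the assumption of identical laws hides this cost. We therefore ask how smooth the discriminator can be before the downstream rate stops transferring.

Discrepancy theory suggests that the discriminators should contain the loss functions of the predictors. For $\beta$-Hölder predictors and $\gamma$-Hölder discriminators, this means $\gamma\le\beta$. We show that this requirement is too strong and find the correct one. The paper makes three contributions.

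- **A sharp transfer inequality.** A squared prediction error is in general only $\beta$-Hölder. We show that, up to an arbitrarily small additive error, it lies within constant factors of a function of higher smoothness $s$. Here $s=\beta+1$ if $\beta>1$ and $d\ge2$, and $s=2\beta$ otherwise. Transfer is linear in the advantage exactly when $\gamma\le s$.
- **The minimax target risk.** We determine it up to constants as a function of $m$ and the advantage, for all $\beta,\gamma,d$. The lower bound holds even when both feature laws are known.
- **A limit on JCAR.** We give a target bound for the two-stage procedure with an explicit misalignment term. For $\gamma>2$, we construct instances where this term is unavoidable at every population minimizer.

### 1.1 Organization

Sections 2 and 3 give the definitions and the model. Section 4 states the results, Section 5 presents the extremal examples, and Section 6 concludes. Related work and the remaining proofs are in the appendices.

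## 2 Preliminaries

### 2.1 Notations

Inputs lie in $\mathcal X=[0,1]^p$ and features in $\Omega=[0,1]^d$, with $d<p$. The source and target input laws are $P_S$ and $P_T$, and $P_C=\alpha P_S+(1-\alpha)P_T$ for a fixed $\alpha\in(0,1)$. We write $Pw=\int w\,dP$, $\psi(x)=\log(1+e^x)$ and $\sigma=\psi'$.

For $\tau=k+\theta$ with $k\in\mathbb N_0$ and $\theta\in(0,1]$, let

$$\|w\|_\tau=\max\Big\{\max_{|a|\le k}\|\partial^aw\|_\infty,\ \max_{|a|=k}[\partial^aw]_\theta\Big\},\qquad [F]_\theta=\sup_{x\ne y}\frac{|F(x)-F(y)|}{|x-y|^\theta}.$$

As in Jiao et al. (2026), the predictors and discriminators form the balls $\mathcal M_g=\{\|g\|_\beta\le B_g\}$ and $\mathcal M_h=\{\|h\|_\gamma\le B_h\}$ on $\Omega$. Their $\beta_g,\beta_h$ are our $\beta,\gamma$. The encoder class $\mathcal M_f$ consists of the maps $\mathcal X\to\Omega$ whose coordinates satisfy $\|f_i\|_{\beta_f}\le B_f$. The best constant discriminator is $h_0=\log(\alpha/(1-\alpha))$, and we assume $B_h>|h_0|$.

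Put $b=\min\{\beta,1\}$ and $K=\lceil\gamma+2\beta\rceil+2$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,\gamma,\alpha,B_g,B_h$.

**Definition 2.1 (Contrastive risk).** Given an augmentation kernel $P_A$, let $(X,X^+,X^-)$ have law $P_C(dx)P_A(dx^+\mid x)P_C(dx^-)$. Set

$$\mathcal R_{cl}(f)=\mathbb E\,\psi\big(f(X)^\top(f(X^-)-f(X^+))\big).$$

**Definition 2.2 (Discriminator advantage).** For laws $P,Q$ on $\Omega$, let $J(h)=-\alpha P\psi(-h)-(1-\alpha)Q\psi(h)$. The advantage and the Hölder integral probability metric are

$$D(P,Q)=\sup_{h\in\mathcal M_h}J(h)-J(h_0)\in[0,\log2],\qquad I_\gamma(P,Q)=\sup_{\|w\|_\gamma\le1}(Q-P)w.$$

For an encoder $f$, write $D(f)=D(f_\#P_S,f_\#P_T)$.

**Definition 2.3 (Critical smoothness and exponents).** Let

$$s=\begin{cases}\beta+1,&\beta>1\text{ and }d\ge2,\\ 2\beta,&\text{otherwise,}\end{cases}\qquad \rho=\min\Big\{\frac\gamma b,2\Big\}+\frac{(\gamma-s)_+}{\beta},\qquad \kappa_i=\min\Big\{1,\frac i\rho\Big\}\quad(i=1,2).$$

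Since $s\ge2b$, we have $\rho>2$ if and only if $\gamma>s$.

## 3 Problem Formulation

### 3.1 Representation learning

After maximization over $h\in\mathcal M_h$, the population JCAR objective is $\mathcal R_{cl}(f)+D(f)$ up to an additive constant. The ideal encoder is therefore

$$f^*\in\arg\min_{f\in\mathcal M_f}\{\mathcal R_{cl}(f)+D(f)\}.\tag{1}$$

The first stage returns an encoder $\hat f:\mathcal X\to\Omega$. We allow any first stage that is independent of the labeled sample.

### 3.2 Downstream tasks

The second stage receives $m$ independent source pairs $(X_j,Y_j)$ with $Y_j\in\{-1,1\}$. Let $\delta=m^{-\beta/(2\beta+d)}$, and let $\mathcal G_m\subset\mathcal M_g$ be a smallest $\delta$-net of $\mathcal M_g$ in the supremum norm. Our upper bounds use

$$\hat g\in\arg\min_{g\in\mathcal G_m}\frac1m\sum_{j=1}^m\psi\big(-Y_j\,g(\hat f(X_j))\big).\tag{2}$$

This estimator requires no knowledge of $\gamma$ or of the advantage.

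## 4 Error Analysis

The following inequality replaces the assumption of identical feature laws in Lemma 1 of Jiao et al. (2026).

**Lemma 1.** *For all laws $P,Q$ on $\Omega$ and all $u$ with $\|u\|_\beta\le2B_g$,*

$$Qu^2\lesssim Pu^2+D(P,Q)^{\kappa_2},\qquad Q|u|\lesssim(Pu^2)^{1/2}+D(P,Q)^{\kappa_1}.$$

The laws may be mutually singular. To turn the lemma into a risk bound, we keep the other hypothesis of Jiao et al., a common label law given the features, in well-specified form.

**Assumption 4.1 (Shared labels).** In both domains, $\mathbb P(Y=1\mid X)=\sigma(G^*(X))$, where $G^*=g^*\circ f^*$ and $g^*\in\mathcal M_g$.

For a score $G$, let $\mathcal E_2(G)$ be its target logistic risk minus that of $G^*$. Let $\mathcal E_1(G)$ be the target misclassification probability of $\operatorname{sign}G$ minus that of $\operatorname{sign}G^*$, with $\operatorname{sign}0=1$.

### 4.1 Non-asymptotic error bounds

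We first isolate the problem on frozen features. The learner sees $m$ pairs $(U,Y)$ with $U\sim P$ and $\mathbb P(Y=1\mid U)=\sigma(g^*(U))$, and is evaluated under $U\sim Q$. Define

$$\mathfrak M_i(m,\varepsilon)=\inf_{\tilde g}\ \sup_{D(P,Q)\le\varepsilon,\ g^*\in\mathcal M_g}\mathbb E\,\mathcal E_i(\tilde g),$$

where the infimum is over all estimators.

**Theorem 2.** *For all $\beta,\gamma>0$, $d\ge1$, $m\ge1$ and $\varepsilon\in[0,1]$,*

$$\mathfrak M_2(m,\varepsilon)\asymp m^{-\frac{2\beta}{2\beta+d}}+\varepsilon^{\kappa_2},\qquad \mathfrak M_1(m,\varepsilon)\asymp m^{-\frac{\beta}{2\beta+d}}+\varepsilon^{\kappa_1}.$$

*Estimator (2) attains both rates. The lower bounds hold even if $P$ and $Q$ are given to the learner. The same rates hold with $I_\gamma$ in place of $D$.*

For $\beta>1$ and $d\ge2$, the misalignment term has four regimes.

| Discriminator smoothness | Logistic loss | Misclassification |
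|---|---|---|
| $\gamma\le1$ | $\varepsilon$ | $\varepsilon$ |
| $1\le\gamma\le2$ | $\varepsilon$ | $\varepsilon^{1/\gamma}$ |
| $2\le\gamma\le\beta+1$ | $\varepsilon$ | $\varepsilon^{1/2}$ |
| $\gamma\ge\beta+1$ | $\varepsilon^{2\beta/(\gamma+\beta-1)}$ | $\varepsilon^{\beta/(\gamma+\beta-1)}$ |

We now return to the two-stage procedure.

**Theorem 3.** *Under Assumption 4.1, let $\Delta=P_C|\hat f-f^*|^{2b}$. Conditionally on $\hat f$, for $i=1,2$,*

$$\mathbb E\,\mathcal E_i(\hat g\circ\hat f)\lesssim\Delta^{i/2}+m^{-\frac{i\beta}{2\beta+d}}+\min\{D(\hat f),D(f^*)\}^{\kappa_i}.$$

One might hope that minimizing (1) rules out the hard feature laws behind Theorem 2. It does not.

**Theorem 4.** *Let $\gamma>2$ and $B_f\ge1$. For each $\varepsilon\in(0,1]$, there are finitely supported $P_S,P_T$ and a kernel $P_A$ such that every minimizer $f^*$ of (1) has the following properties.*

1. *Its advantage satisfies $D(f^*)\le\varepsilon$.*
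2. *There is $g\in\mathcal M_g$, with $g\circ f^*=0$ on the source support, such that every estimator $\tilde G$ satisfies*

$$\max_{g^*\in\{g,-g\}}\mathbb E\,\mathcal E_2(\tilde G)\gtrsim\varepsilon^{\kappa_2}$$

*under Assumption 4.1. If also $\gamma>s$, the corresponding maximum of $\mathbb E\,\mathcal E_1(\tilde G)$ is $\gtrsim\varepsilon^{\kappa_1}$. The estimator may know $P_S,P_T,P_A,f^*$ and use any number of source labels.*

**Remark 5.** The calibration assumption of Jiao et al. bounds $P_C|\hat f-f^*|^{\tilde r}$, with $\tilde r=\beta-\lceil\beta\rceil+1\le b$, by a multiple of the excess pretraining risk. It therefore bounds $\Delta$ as well. Under Assumption 4.1, Theorem 3 thus keeps their pretraining term, doubles their labeled-sample exponent for logistic loss, and adds a third term.

Theorem 4 shows that this third term is necessary. In its instances, the choice $\hat f=f^*$ satisfies calibration trivially, and the zero predictor has zero source excess risk. Yet the target excess risk stays positive. Equality of the two excess risks is therefore an additional hypothesis and does not follow from the objective.

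**Remark 6.** The pretraining exponent of Jiao et al. is $\zeta=\{2+2(p+1)/\beta_f+2(d+1)/\gamma\}^{-1}$, which increases with $\gamma$. Suppose that $n$ unlabeled samples are known only to give advantage at most $n^{-\zeta}$. By Theorem 2, the best target exponent that this certifies for logistic loss is $\zeta\kappa_2$, which tends to zero as $\gamma\to\infty$. When $p\ge\beta_f(d+1)$, differentiation shows that $\zeta\kappa_2$ is largest at exactly $\gamma=s$.

**Discussion.** The usual discrepancy argument treats the loss as an arbitrary $\beta$-Hölder function. Smoothing it at scale $\eta$ costs $\eta^\beta+\varepsilon\eta^{-(\gamma-\beta)_+}$, which gives the exponent $\min\{1,\beta/\gamma\}$. Our $\kappa_2$ is strictly larger for every $\gamma>\beta$. The gain comes from allowing a constant factor in front of the source *excess* risk. A prediction error $u$ can then be smoothed heavily wherever $|u|$ is large, and only its behavior near its zeros matters. In dimension two, the zeros can form a curve with exactly $\beta$ derivatives. This limits the gain to one derivative, and it has no analogue on the line.

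## 5 Extremal Examples

Let $z=(\frac12,\dots,\frac12)$, $0<\eta\le1/(12K)$, and $z_j=z+j\eta e_1$. Fix a smooth cutoff $\chi$ that equals $1$ on $[\frac13,\frac23]^d$ and is supported in $[\frac14,\frac34]^d$. Sums run over $0\le j\le K$. Each example specifies two laws, a function $u$, a level $t$, and a bound $\omega$.

**Example A (A split atom).** Let $t=\eta$, $\omega=\eta^{\min\{\gamma,2\}}$, and

$$P=\delta_z,\qquad Q=\tfrac12(\delta_{z-\eta e_1}+\delta_{z+\eta e_1}),\qquad u(x)=\chi(x)(x_1-\tfrac12).$$

**Example B (Interlaced atoms).** Let $t=\eta^\beta$, $\omega=\eta^\gamma$, and

$$P=2^{1-K}\sum_{j\text{ even}}\binom Kj\delta_{z_j},\qquad Q=2^{1-K}\sum_{j\text{ odd}}\binom Kj\delta_{z_j},\qquad u(x)=t\sum_{j\text{ odd}}\phi\Big(\frac{2(x-z_j)}\eta\Big).$$

**Example C (Mirrored zigzags).** Suppose $d\ge2$ and $\beta,\gamma>1$. Let $t=\eta^\beta$, $\omega=\eta^{\gamma+\beta-1}$, and

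$$P=2^{-K}\sum_j\binom Kj\delta_{z_j+(-1)^jte_2},\qquad Q=2^{-K}\sum_j\binom Kj\delta_{z_j-(-1)^jte_2},$$

$$u(x)=\tfrac12\chi(x)\Big\{x_2-\tfrac12-t\cos\frac{\pi(x_1-1/2)}\eta\Big\}.$$

**Lemma 7.** *In each example, $\|u\|_\beta\lesssim1$ on $\mathbb R^d$ and $u$ vanishes outside $[\frac14,\frac34]^d$. Moreover, $u=0$ on the support of $P$, $|u|=t$ on the support of $Q$, and $I_\gamma(P,Q)\lesssim\omega$.*

*Proof.* The claims about $u$ follow by substitution and scaling. A difference of order $l$ annihilates polynomials of degree below $l$. Subtracting a Taylor polynomial therefore gives

$$\Big|\sum_{j=0}^l(-1)^j\binom lj F(j\eta)\Big|\lesssim\eta^\tau\|F\|_\tau\qquad(0<\tau\le l\le K).\tag{3}$$

Use $l=2$ and $\tau=\min\{\gamma,2\}$ for A, and $l=K$ and $\tau=\gamma$ for B. For C, write

$$(P-Q)w=2^{-K}\int_{-t}^t\sum_j(-1)^j\binom Kj\partial_2w(z_j+ye_2)\,dy.$$

By (3) with $\tau=\gamma-1$, this is $O(t\eta^{\gamma-1}\|w\|_\gamma)$. ∎

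For every choice of parameters, one example has $\omega=t^\rho$. It is A when $\beta>1$ and $\gamma\le s$. It is C when $\beta>1$, $d\ge2$ and $\gamma>s$. It is B in all other cases.

**Remark 8.** The threshold $s$ is not caused by atoms. Let $\gamma>s$, and convolve the appropriate $P,Q$ with a smooth density so narrow that $Pu^2\le t^\rho$ and $Qu^2\ge t^2/2$. The bound $I_\gamma\lesssim t^\rho$ is preserved, since it holds for each translate. Then mix both laws, with the same sufficiently small weight, into a fixed smooth density supported outside $[\frac14,\frac34]^d$. All three quantities scale by that weight. Letting $t\to0$ shows that $Qu^2\lesssim Pu^2+I_\gamma(P,Q)$ fails even for uniformly bounded densities. By Lemma 9 below, it then fails for $D$ too.

## 6 Conclusion

We determined the target risk that a fooled Hölder discriminator guarantees. Its advantage enters the logistic risk linearly up to smoothness $s$, and with a strictly smaller power beyond it. For $\gamma>2$, the resulting error floor occurs at exact JCAR minimizers. We do not claim that the first-stage term $\Delta$ is optimal. The behavior of exact minimizers for $\gamma\le2$, and the full minimax rate under density or margin conditions, remain open.

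### AI use statement

This paper was written by an AI system. Its proofs have not been independently refereed.

# Appendix

## A Related Work

Discrepancy bounds compare domains using a class that contains the relevant losses or disagreements (Mansour et al., 2009; Ben-David et al., 2010; Redko et al., 2017). Zhang et al. (2020) localize this class. Hanneke and Kpotufe (2024) study the modulus relating source and target excess risks directly. Lemmas 1 and 7 determine the worst case of such a modulus when only a smaller class of discriminators has been fooled. Zhao et al. (2019) show that alignment can fail when label laws differ. In our examples the label law is shared.

Minimax theory for covariate shift measures the shift through masses of small balls or integrability of densities (Kpotufe and Martinet, 2021; Pathak et al., 2022; Zamolodtchikov, 2026). A small advantage controls neither, because it allows disjoint supports.

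The closest analytic results are two comparisons of probability metrics. On the line, Rio (2009) bounds the $r$th power of the Wasserstein distance $W_r$ by the Zolotarev distance of order $r$. This parallels our case $\beta\le1$. Stéphanovitch (2024) obtains the exponent $\beta/(\gamma+\beta-1)$, up to logarithms, when comparing $I_1$ with $I_\gamma$ for smooth positive densities on $\beta$-smooth closed manifolds. Example C is a finite version of the oscillating-manifold obstruction in that setting. Our upper bound assumes nothing about the laws or about the zero set of $u$.

The proof of Lemma 10 uses Whitney partitions and the idea of regularized distance (Stein, 1970, Chapter VI; Lieberman, 1985). Its one-dimensional part uses a scale function of the kind introduced by Fefferman and Phong (1978). Bony (2005) treats the converse problem of writing nonnegative smooth functions as sums of squares. The optimality of the generating encoder under an exponential positive-pair kernel, used in Appendix E, is known (see Zimmermann et al., 2021). The rates in $m$ alone are classical.

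## B Proof sketch of Theorem 2

The upper bound has three ingredients. First, the advantage controls nonnegative test functions linearly.

**Lemma 9.** *We have $D(P,Q)\le B_hI_\gamma(P,Q)$. For every $W\ge0$,*

$$QW\le3PW+C\|W\|_\gamma D(P,Q).$$

Second, a power of the prediction error can be replaced by a smoother test function. This is the main step.

**Lemma 10.** *Let $\|u\|_\beta\le1$ and $\eta\in(0,1]$.*

*(a) For $q\in[1,2]$, there is $W$ with $W\asymp|u|^q+\eta^{qb}$ pointwise and $\|W\|_{qb}\lesssim1$.*

*(b) There is $W$ with $W\asymp u^2+\eta^{2\beta}$ pointwise and $\|W\|_\gamma\lesssim\eta^{-(\gamma-s)_+}$.*

Third, estimator (2) is accurate on the source under any design.

**Lemma 11.** *Under Assumption 4.1, conditionally on $\hat f$, we have $\mathbb E\,P_S(\hat g\circ\hat f-G^*)^2\lesssim\delta^2+\Delta$.*

The lower bound combines Section 5 with Assouad's method.

We also use two elementary facts about the losses. If the true logit is $x$, the conditional logistic excess of the score $y$ is

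$$\mathrm{kl}(x,y)=\psi(y)-\psi(x)-\sigma(x)(y-x).$$

This is also the Kullback–Leibler divergence between the two label laws. It is at most $(x-y)^2/8$, and it is comparable to $(x-y)^2$ on bounded sets. The conditional misclassification excess is $\tanh(|x|/2)$ if the signs differ, and zero otherwise. The first consequence is

$$\mathcal E_i(G)\le P_T|G-G^*|^i\qquad(i=1,2).\tag{4}$$

For the second, convexity gives $\mathrm{kl}(x,y)\ge\mathrm{kl}(x,0)$ when the signs differ. Hence

$$\mathcal E_i(G)\gtrsim P_T\big[|G^*|^i\,\mathbf 1\{\operatorname{sign}G\ne\operatorname{sign}G^*\}\big]\qquad(i=1,2).\tag{5}$$

## C Proof of Lemma 1

Rescale so that $\|u\|_\beta\le1$, and write $D=D(P,Q)<1$. Lemmas 9 and 10(b) give

$$Qu^2\lesssim Pu^2+\eta^{2\beta}+D\eta^{-(\gamma-s)_+}.$$

If $\gamma\le s$ or $D=0$, let $\eta\to0$. Otherwise $\beta\rho=2\beta+\gamma-s$, and $\eta=D^{1/(\beta\rho)}$ makes each of the last two terms equal to $D^{2/\rho}$. This proves the first inequality.

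If $\rho\ge2$, the second inequality follows from the first by Cauchy–Schwarz. If $\rho<2$, then $\rho=\gamma/b$. Put $q=\max\{1,\rho\}=1/\kappa_1$, so that $\gamma\le qb$. Lemmas 9 and 10(a), with $\eta\to0$, give $Q|u|^q\lesssim P|u|^q+D$. Take $q$th roots and apply Jensen's inequality on both sides. ∎

## D Proofs of Theorems 2 and 3

**Upper bounds.** Put $u=\hat g-g^*$ and $\hat G=\hat g\circ\hat f$. Then $\|u\|_\beta\le2B_g$. Members of $\mathcal M_g$ are $b$-Hölder, so for either $f\in\{\hat f,f^*\}$,

$$|u\circ f-(\hat G-G^*)|\lesssim|\hat f-f^*|^b.$$

The right side has second moment $O(\Delta)$ in each domain. Lemma 11 therefore gives $\mathbb E\,P_S(u\circ f)^2\lesssim\delta^2+\Delta$. Apply Lemma 1 to the feature laws of $f$. With (4) and Jensen's inequality, this yields

$$\mathbb E\,\mathcal E_i(\hat G)\lesssim\Delta^{i/2}+\delta^i+D(f)^{\kappa_i}.$$

This proves Theorem 3. The argument uses neither (1) nor the structure of $\mathcal X$. Taking the features as inputs and $\hat f=f^*=\mathrm{id}$ gives the upper bounds of Theorem 2. By Lemma 9, they also hold under $I_\gamma\le\varepsilon$.

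**Lower bound in $m$.** Let $N=\lceil m^{1/(2\beta+d)}\rceil$. Let $P=Q$ be uniform on the centers $x_j$ of the $N^d$ cubes of side $1/N$. For signs $\xi_j$, set

$$g_\xi(x)=t\sum_j\xi_j\,\phi(2N(x-x_j)),\qquad t=cN^{-\beta}.$$

For a small constant $c\le1$, all $g_\xi$ lie in $\mathcal M_g$. If two sign vectors differ in one place, the Kullback–Leibler divergence between their sample laws is $mN^{-d}\,\mathrm{kl}(t,-t)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniform random signs, any estimator therefore has the wrong sign at each $x_j$ with probability at least $1/4$. By (5), its average risk is $\gtrsim t^i\asymp\delta^i$.

**Lower bound in $\varepsilon$.** Assume $\varepsilon>0$, and take the example with $\omega=t^\rho$. Let $\nu$ be uniform on $\{0,e_1,\dots,e_d\}$. For $\lambda\in(0,1/2]$, put

$$P_\lambda=\lambda P+(1-\lambda)\nu,\qquad Q_\lambda=\lambda Q+(1-\lambda)\nu.\tag{6}$$

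By Lemmas 7 and 9, both $I_\gamma$ and $D$ are $O(\lambda t^\rho)$ for this pair. For a small constant $c$, the functions $\pm cu$ lie in $\mathcal M_g$. They vanish on the support of $P_\lambda$, so they generate the same data. Wherever $u\ne0$, any score has the wrong sign for one of them. By (5), one of the two expected risks is $\gtrsim\lambda t^i$.

If $\rho\ge i$, take $\lambda=1/2$ and $t=c'\varepsilon^{1/\rho}$. If $\rho<i$, fix $t$ and take $\lambda=c'\varepsilon$. For a small constant $c'$, both $I_\gamma$ and $D$ are at most $\varepsilon$, and $\lambda t^i\asymp\varepsilon^{\kappa_i}$.

Each construction uses one fixed pair of laws, so revealing the laws does not help. The larger of the two lower bounds is at least half their sum. ∎

## E Proof of Theorem 4

**The instance.** Use Example C if $\beta>1$, $d\ge2$ and $\gamma>s$. Otherwise use Example B. As $\eta\to0$,

$$\sqrt\omega=o(\eta)\ \text{ in both cases},\qquad\sqrt\omega=o(t)\ \text{ in case C}.\tag{7}$$

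Here we used $\gamma>2$ for B and $\gamma>\beta+1$ for C.

Identify $\Omega$ with $\Omega\times\{0\}^{p-d}\subset\mathcal X$. Let $P_S=P_\lambda$ and $P_T=Q_\lambda$ as in (6). The projection $f_0$ onto the first $d$ coordinates belongs to $\mathcal M_f$, because $B_f\ge1$. It satisfies $D(f_0)\lesssim\lambda\omega$. Define

$$P_A(x^+\mid x)\propto\exp\{f_0(x)^\top f_0(x^+)\}\,P_C(x^+).$$

Minimizers of (1) exist by the Arzelà–Ascoli theorem.

**Step 1: every minimizer determines $f_0$ approximately.** Put $\Gamma_f(x,x',x'')=f(x)^\top(f(x')-f(x''))\in[-d,d]$. Let $\mu$ be the law of $(X,X^+,X^-)$, and let $\bar\mu$ be its symmetrization in the last two coordinates. Then

$$\frac{\mu(x,x',x'')}{\mu(x,x'',x')}=e^{\Gamma_{f_0}(x,x',x'')},\qquad\bar\mu\ge e^{-d}P_C^{\otimes3}.$$

Since $\Gamma_f$ is antisymmetric in those coordinates,

$$\mathcal R_{cl}(f)=\bar\mu\big[\sigma(\Gamma_{f_0})\psi(-\Gamma_f)+\sigma(-\Gamma_{f_0})\psi(\Gamma_f)\big].$$

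Consequently,

$$\mathcal R_{cl}(f)-\mathcal R_{cl}(f_0)=\bar\mu\,\mathrm{kl}(\Gamma_{f_0},\Gamma_f)\gtrsim P_C^{\otimes3}(\Gamma_f-\Gamma_{f_0})^2.$$

Comparing a minimizer $f^*$ with $f_0$ in (1) now gives

$$D(f^*)\lesssim\lambda\omega,\qquad P_C^{\otimes3}(\Gamma_{f^*}-\Gamma_{f_0})^2\lesssim\lambda\omega.\tag{8}$$

Let $L$ be the $d\times d$ matrix whose $l$th row is $(f^*(e_l)-f^*(0))^\top$, and set $y(x)=Lf^*(x)$. Then $y(x)_l=\Gamma_{f^*}(x,e_l,0)$, while $x_l=\Gamma_{f_0}(x,e_l,0)$. For each $x$ in the support of $P_C$, the triple $(x,e_l,0)$ has $P_C^{\otimes3}$-mass $\gtrsim\lambda$. By (8),

$$|y(x)-x|\lesssim\sqrt\omega\qquad\text{on the support of }P_C.\tag{9}$$

**Step 2: a predictor that vanishes on the source.** All $o(\cdot)$ terms below are uniform in $\lambda$ and $f^*$. By (7) and (9), $|y(x)-x|\le\eta/4$ for small $\eta$. Moreover, $u(y(x))-u(x)=o(t)$ at every support point. In case B this difference is zero, since $u$ is constant within distance $\eta/4$ of each support point. In case C it follows from (7), since $u$ is uniformly Lipschitz. Define

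$$\tilde u(v)=u(v)-\sum_{x\in\operatorname{supp}P_S}u(y(x))\,\phi\big(2(v-x)/\eta\big),\qquad v\in\mathbb R^d.$$

Source points are at least $\eta$ apart, so $\tilde u(y(x))=0$ at each of them. The sum has a bounded number of terms, with coefficients $o(t)=o(\eta^\beta)$. Thus, for $\eta$ below a constant, $\|\tilde u\|_\beta\lesssim1$ and $|\tilde u(y(x))|\ge t/2$ on the support of $Q$.

The entries of $L$ lie in $[-1,1]$, so $g=c\,\tilde u\circ L$ belongs to $\mathcal M_g$ for a small constant $c$. The choices $g^*=\pm g$ generate identical observations. By (5), one of them gives $\mathbb E\,\mathcal E_i\gtrsim\lambda t^i$.

**Step 3: choice of parameters.** If $\gamma>s$, then $\omega=t^\rho$ and $\rho>2$. Take $\lambda=1/2$ and $t=c'\varepsilon^{1/\rho}$, so that $\lambda t^i\asymp\varepsilon^{\kappa_i}$ for $i=1,2$. If $\gamma\le s$, fix a sufficiently small $\eta$ and take $\lambda=c'\varepsilon$, so that $\lambda t^2\asymp\varepsilon=\varepsilon^{\kappa_2}$. In both cases, (8) gives $D(f^*)\le\varepsilon$ for a small constant $c'$. ∎

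## F Proof of Lemma 9

Write $h=h_0-w$ and $\bar\alpha=\alpha(1-\alpha)$. We have $\psi'(h_0)=\alpha$, $\psi'(-h_0)=1-\alpha$ and $0\le\psi''\le1/4$. Taylor's theorem gives

$$\bar\alpha(Q-P)w-\tfrac18(P+Q)w^2\le J(h)-J(h_0)\le\bar\alpha(Q-P)w.$$

For $h\in\mathcal M_h$ we have $\|w\|_\gamma\le2B_h$, which proves the first claim.

For the second, normalize $\|W\|_\gamma=1$, so that $W^2\le W$. Take $w=cW$ with $c=\min\{B_h-|h_0|,4\bar\alpha\}$. Then $h\in\mathcal M_h$, and the left inequality gives $D(P,Q)\ge\frac12c\bar\alpha(QW-3PW)$. ∎

## G Proof of Lemma 10

We use the scales and partitions of Lemma 12 in Appendix I. For part (b), it suffices to construct $W\asymp u^2+\eta^{2\beta}$ with

$$\|W\|_s\lesssim1,\qquad\|W\|_K\lesssim\eta^{s-K}.\tag{10}$$

Indeed, the case $\gamma\le s$ then follows by embedding, and the case $s<\gamma<K$ by the interpolation inequality (15).

### G.1 Part (a), and part (b) for $\beta\le1$

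We have $[u]_b\le\sqrt d$. Define $r$ by $r^b=\eta^b+|u|/(2\sqrt d)$. If $|x-y|\le r(x)$, then $|r(y)^b-r(x)^b|\le r(x)^b/2$. Hence $r$ is a scale. Put $W=\sum_j\chi_jr_j^{qb}$. Then

$$W\asymp r^{qb}\asymp|u|^q+\eta^{qb},\qquad|\partial^aW|\lesssim r^{qb-|a|}\quad(|a|\le K).$$

Lemma 12(iii) proves (a). When $\beta\le1$, the choice $q=2$ also gives (10), since $r\ge\eta$.

### G.2 Part (b) for $\beta>1$ and $d\ge2$

Write $\beta=k+\theta$ with $k\ge1$ and $\theta\in(0,1]$. Let $r=\eta+c|u|$, where $c\le1/(2\sqrt d)$ is fixed below. This function is $\frac12$-Lipschitz, so it is a scale with constant $2$. Let $T_j$ be the Taylor polynomial of $u$ of degree $k$ at $x_j$, and put

$$v=\sum_j\chi_jT_j,\qquad W=v^2+\eta^{2\beta}.$$

**Comparison with $u$.** Taylor's theorem gives, with $C_0$ depending only on $d$ and $\beta$,

$$|\partial^a(T_j-u)|\le C_0r_j^{\beta-|a|}\quad\text{on }V_j,\qquad|a|\le k.\tag{11}$$

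Since $|u|\le1$ and $\beta>1$,

$$|v-u|\le C_0(2r)^\beta\le C_04^\beta(\eta^\beta+c^\beta|u|).$$

Choose $c$ so that $C_0(4c)^\beta\le1/2$. Then $W\asymp u^2+\eta^{2\beta}$ and $|v|\lesssim r$.

**Derivatives of $v$.** We claim that

$$|\partial^a(v-u)|\lesssim r^{\beta-|a|}\quad(|a|\le k),\qquad|\partial^av|\lesssim r^{\beta-|a|}\quad(k<|a|\le K).\tag{12}$$

The first bound follows from (11) and Leibniz's rule applied to $\sum_j\chi_j(T_j-u)$. For the second, fix $x\in V_l$ and note that $\partial^av=\partial^a\sum_j\chi_j(T_j-T_l)$. Only indices with $x\in V_j$ contribute. For these, the derivatives of $T_j-T_l$ of order $i\le k$ at $x$ are $O(r^{\beta-i})$ by (11), and the higher ones vanish. This proves (12).

Apply Lemma 12(ii) with $F=\partial^av$ and $F_0=\partial^au$ for $|a|=k$. Together with (12), this gives $\|v\|_\beta\lesssim1$.

**The extra derivative.** For $a\ne0$,

$$\partial^aW=2v\,\partial^av+\sum_{a'\le a,\ a'\ne0,a}\binom a{a'}\partial^{a'}v\,\partial^{a-a'}v.\tag{13}$$

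Derivatives of $W$ of order at most $k$ are bounded. Let $|a|=k+1$. Every factor in the sum has order at most $k$, so the sum is bounded and $\theta$-Hölder. For the remaining term $F=v\,\partial^av$, the bounds $|v|\lesssim r$, $|\nabla v|\lesssim1$ and (12) give

$$|F|\lesssim r\cdot r^{\theta-1}=r^\theta,\qquad|\nabla F|\lesssim r^{\theta-1}+r\cdot r^{\theta-2}\lesssim r^{\theta-1}.$$

Lemma 12(ii), with $F_0=0$, gives $[F]_\theta\lesssim1$. Hence $\|W\|_{\beta+1}\lesssim1$.

Now let $k+2\le|a|\le K$, so that $|a|\ge\beta+1$. The first term of (13) is $O(r^{\beta+1-|a|})=O(\eta^{\beta+1-|a|})$. A product with orders $i,l\ge1$ and $i+l=|a|$ is $O(\eta^{-(i-\beta)_+-(l-\beta)_+})$. Since $\beta>1$,

$$(i-\beta)_++(l-\beta)_+\le|a|-\beta-1.$$

Thus $\|W\|_K\lesssim\eta^{\beta+1-K}$, which completes (10).

### G.3 Part (b) for $\beta>1$ and $d=1$

With $k,\theta$ as above, define

$$R(x)=\max\Big\{\eta,\ \max_{0\le i\le k}|u^{(i)}(x)|^{1/(\beta-i)}\Big\}\le1,\qquad r=cR,\qquad c=6^{-1/\theta}.$$

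For $|y-x|\le r(x)$ and $i\le k$, Taylor's theorem gives

$$|u^{(i)}(y)-u^{(i)}(x)|\le\Big(\sum_{l=1}^{k-i}\frac{c^l}{l!}+c^{\beta-i}\Big)R(x)^{\beta-i}\le\tfrac12R(x)^{\beta-i}.\tag{14}$$

This implies $R(y)\le(3/2)^{1/\theta}R(x)$. It also implies $R(y)\ge2^{-1/\theta}R(x)$: either $R(x)=\eta$, or (14) applies to an index attaining the maximum. Hence $r$ is a scale. Moreover, $u^2\lesssim r_j^{2\beta}$ on $V_j$.

If $R(x_j)=\eta$, set $\Pi_j=0$. Otherwise, by (14), some derivative $u^{(i)}$ has constant sign on $V_j$ and varies there by a factor of at most $3$. Lemma 13 then supplies a polynomial $\Pi_j$ of degree at most $2k$ with $\Pi_j\asymp u^2$ on $V_j$. In both cases,

$$\Pi_j+\eta^{2\beta}\asymp u^2+\eta^{2\beta},\qquad0\le\Pi_j\lesssim r_j^{2\beta}\qquad\text{on }V_j.$$

The interval $V_j$ has length at least $r_j$. Equivalence of norms on polynomials of bounded degree therefore gives $|\Pi_j^{(l)}|\lesssim r_j^{2\beta-l}$ on $V_j$.

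Put $W=\eta^{2\beta}+\sum_j\chi_j\Pi_j$. Then $W\asymp u^2+\eta^{2\beta}$ and $|W^{(l)}|\lesssim r^{2\beta-l}$ for $l\le K$. Lemma 12(iii) and $r\ge c\eta$ give (10) with $s=2\beta$. ∎

## H Proof of Lemma 11

Condition on $\hat f$. For $g\in\mathcal G_m$, let

$$\xi_g=\psi(-Yg(\hat f(X)))-\psi(-YG^*(X)).$$

Write $e_g$ for its source mean and $\bar\xi_g$ for its sample mean. Then $|\xi_g|\le2B_g$ and

$$\mathbb E\xi_g^2\le P_S(g\circ\hat f-G^*)^2\asymp e_g.$$

For a small constant $c>0$, it follows that $\mathbb Ee^{-c\xi_g}\le1-ce_g+c^2\mathbb E\xi_g^2\le e^{-ce_g/2}$. By independence, $\mathbb E\exp\{cm(e_g/2-\bar\xi_g)\}\le1$. Summing over $g$ and applying Jensen's inequality gives

$$\mathbb E\max_g(e_g/2-\bar\xi_g)\le\frac{\log|\mathcal G_m|}{cm}.$$

Since $\hat g$ minimizes $\bar\xi_g$,

$$\mathbb Ee_{\hat g}\le2\min_ge_g+\frac{2\log|\mathcal G_m|}{cm}.$$

The net point nearest to $g^*$ has $e_g\lesssim\delta^2+\Delta$. Finally, $\log|\mathcal G_m|\lesssim\delta^{-d/\beta}=m\delta^2$. ∎

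## I Auxiliary Results

We use two published results. First, a ball of $\|\cdot\|_\beta$ on $\Omega$ has supremum-norm metric entropy $O(\delta^{-d/\beta})$ at radius $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Second, for $0<\tau_0<\tau_1$ and $\lambda\in(0,1)$, Hölder norms on $\Omega$ satisfy

$$\|w\|_{(1-\lambda)\tau_0+\lambda\tau_1}\lesssim\|w\|_{\tau_0}^{1-\lambda}\|w\|_{\tau_1}^{\lambda}\tag{15}$$

(Hörmander, 1976, Theorem A.5).

Call $r:\Omega\to(0,A]$ a *scale* with constant $A\ge1$ if $\inf r>0$ and

$$|x-y|\le r(x)\quad\Longrightarrow\quad A^{-1}\le r(y)/r(x)\le A.$$

The next lemma is the standard Whitney construction. Its constants depend on $A$ but not on $\inf r$.

**Lemma 12.** *Let $r$ be a scale.*

*(i) There are finitely many points $x_j\in\Omega$ and smooth functions $\chi_j\ge0$ with $\sum_j\chi_j=1$ on $\Omega$ such that the following holds. With $r_j=r(x_j)$, each $\chi_j$ is supported in $V_j=\{x\in\Omega:|x-x_j|\le r_j\}$. The sets $V_j$ have bounded overlap, and $|\partial^a\chi_j|\lesssim r_j^{-|a|}$ for $|a|\le K$.*

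*(ii) Let $\theta\in(0,1]$ and $F\in C^1$. If $[F_0]_\theta\lesssim1$, $|F-F_0|\lesssim r^\theta$ and $|\nabla F|\lesssim r^{\theta-1}$, then $[F]_\theta\lesssim1$.*

*(iii) If $W$ is smooth and $|\partial^aW|\lesssim r^{\tau-|a|}$ for $|a|\le\lceil\tau\rceil$, then $\|W\|_\tau\lesssim1$.*

*Proof.* (i) Choose a maximal family of points whose balls of radius $r_j/(4A)$ are disjoint. It is finite because $\inf r>0$. Every $x\in\Omega$ satisfies $|x-x_j|\le(r(x)+r_j)/(4A)$ for some $j$. This distance is at most $\max\{r(x),r_j\}$. Hence $r(x)\le Ar_j$, and so $|x-x_j|\le r_j/2$.

If $x\in V_j$, then $r_j\asymp r(x)$. Comparing the volumes of the disjoint balls gives bounded overlap. Now divide the functions $\phi((x-x_j)/r_j)$ by their sum, which is at least $1$ on $\Omega$.

(ii) Assume $r(y)\le r(x)$. If $|x-y|\le r(x)$, integration along the segment gives $|F(x)-F(y)|\lesssim r(x)^{\theta-1}|x-y|\le|x-y|^\theta$. Otherwise, comparison with $F_0$ gives $|F(x)-F(y)|\lesssim r(x)^\theta+|x-y|^\theta\lesssim|x-y|^\theta$.

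(iii) Derivatives of order below $\tau$ are bounded because $r\le A$. Apply (ii), with $F_0=0$, to those of order $\lceil\tau\rceil-1$. ∎

**Lemma 13.** *Let $V$ be a compact interval and $w\in C^i(V)$, with $M\le|w^{(i)}|\le3M$ for some $M>0$. There is a polynomial $\Pi$ of degree at most $2i$ such that $\Pi\le w^2\le9\cdot2^i\,\Pi$ on $V$.*

*Proof.* We use induction on $i$. For $i=0$, take $\Pi=M^2$. For $i\ge1$, let $x_0$ minimize $|w|$ on $V$, and put

$$w_1(x)=\int_0^1w'(x_0+y(x-x_0))\,dy.$$

Then $w(x)=w(x_0)+(x-x_0)w_1(x)$. Since $w^{(i)}$ has constant sign, $M/i\le|w_1^{(i-1)}|\le3M/i$. Let $\Pi_1$ be the polynomial that the induction hypothesis gives for $w_1$.

Either $w(x_0)=0$, or $w$ has constant sign and $|w|\ge|w(x_0)|$. In both cases there is no cancellation:

$$|w(x)|=|w(x_0)|+|x-x_0|\,|w_1(x)|.$$

The polynomial $\Pi(x)=w(x_0)^2+(x-x_0)^2\Pi_1(x)$ therefore has the required properties. ∎
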